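\documentclass[12pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}

\title{An elementary proof of the phase transition\\
for Pareto points in growing dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Ilienko and Jin proved that the number of non-Pareto points among $n$
  independent uniform points in $[0,1]^{d_n}$ diverges, has a Poisson
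  limit, or vanishes, according as $d_n-2\log_2n$ tends to $-\infty$, to a
  constant, or to $+\infty$. We give a short self-contained proof of their
  theorem, including the convergence of the mean and variance at
  criticality. It rests on one first-moment estimate and uses neither a
  Poisson approximation theorem nor a convergence criterion for point
  processes. For bounded $d_n-2\log_2n$, the same computation approximates
  the whole configuration of non-Pareto points by a Poisson point measure
  in total variation, which implies their spatial limit theorem.

  We also shorten their analysis of the expected number of points that
  dominate exactly $r$ others, for fixed $r\ge2$.
\end{abstract}

\section{Introduction and overview}

For $x,y\in\R^d$, write $x\succeq y$ and say that $x$ dominates $y$ if no
coordinate of $x$ is smaller than the corresponding coordinate of $y$. A
member of a finite set is a Pareto point if it dominates no other member,
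and a non-Pareto point otherwise. In this paper the set consists of
independent uniform points $X_1,\ldots,X_n$ in $[0,1]^d$, and $K_{n,d}$ is
the number of its Pareto points.

In fixed dimension, the mean of $K_{n,d}$ was studied in \cite{BS66}, its
variance in \cite{BCHL98}, and its normal approximation in \cite{BDHT05}.
When $d=d_n$ grows, asymptotics of the mean are given in \cite{H04}, and the
probability that a given point is Pareto passes from $0$ to $1$ near
$d_n=\log n$, see \cite{JZ23}. Non-Pareto points survive considerably
longer. Bollob\'as and Brightwell \cite{BB95} found sharp thresholds for
the existence of chains of fixed length; for chains of two points, and thus
for non-Pareto points, the threshold is $2\log_2n$.

Ilienko and Jin \cite{IJ26} described this transition in detail. At
criticality, they obtained a Poisson limit for $n-K_{n,d_n}$, with
convergence of the first two moments, and Poisson limits for the projections
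of the non-Pareto points onto finitely many coordinates. The later paper
\cite{BIJM26} determines the fluctuations below the threshold and takes the
critical Poisson limit from \cite{IJ26}.

The proof in \cite{IJ26} applies the Stein--Chen bound of \cite{AGG89} to
the number of comparable pairs and then invokes Kallenberg's criterion for
convergence of point processes. Three further computations handle the mean,
the variance, and the points dominating exactly one other point, and a
coupling of dimensions handles the divergent case. One could replace
\cite{AGG89} by general results on $U$-statistics, such as the
Silverman--Brown theorem \cite{SB78} or the process approximation of
\cite{DST16}, but the Poisson limit would still be imported.

We derive it directly. At criticality, the comparable pairs are disjoint
with high probability. Prescribing $k$ disjoint comparable pairs costs
exactly $2^{-dk}$, and it hardly changes the probability that there are no
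others. Hence the probability of $k$ pairs is close to $q\mu^k/k!$, where
$\mu$ is the expected number of pairs and $q$ is the probability of none.
There is no need to estimate $q$: probabilities sum to one, so $q$ must be
close to $\e^{-\mu}$. The upper points of the prescribed pairs are exactly
i.i.d., so the same computation gives the spatial law. Apart from counting,
we use only the inequalities of Markov and Chebyshev and Fatou's lemma.

Passing from non-Pareto points to comparable pairs is taken from
\cite{IJ26}. Estimating probabilities relative to that of the empty
configuration and then normalizing is a known device in combinatorial
probability; see Wormald's perturbation method \cite{W96,SW18}. Our
contribution is to observe that in this model a single first-moment bound
controls all these ratios, the positions of the points, and the variance.

A second transition studied in \cite{IJ26} concerns the expected number of
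points dominating exactly $r\ge2$ others; a related threshold for the
maximum degree appears in \cite{BB95}. We prove this result too. Here we
keep the approach of \cite{IJ26} and only shorten it: one application of
dominated convergence replaces the splitting of an integral and its separate
treatment in the three regimes.

\section{Main results}

Let $K_{n,d}^{(r)}$ count the sample points that dominate exactly $r$
others, and put
\[N_n=n-K_{n,d_n},\qquad c_n=d_n-2\log_2n.\]
Logarithms without a subscript are natural. As in \cite{IJ26}, $n$ may tend
to infinity along a subsequence; this is needed for $c_n$ to have a finite
limit, because $d_n$ is an integer. The main theorem is
\cite[Theorem~2.1]{IJ26}.

\begin{theorem}\label{thm:1}\
  \begin{enumerate}[(i)]
  \item If $c_n\to-\infty$, then $N_n\to\infty$ in probability.
  \item If $c_n\to c\in\R$, then $N_n$ converges in distribution to a
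    Poisson variable $Z_c$ with mean $2^{-c}$. Both $\E N_n$ and $\Var N_n$
    tend to $2^{-c}$, and $\sum_{r=2}^{n-1}K_{n,d_n}^{(r)}\to0$ in
    probability.
  \item If $c_n\to\infty$, then $N_n\to0$ in probability.
  \end{enumerate}
\end{theorem}

The positions of the non-Pareto points are recorded by the point measure
\[\Xi_n=\sum_{i\colon X_i\text{ is non-Pareto}}\delta_{X_i}\]
on $[0,1]^{d_n}$. Let $\Xi_n^m$ be its image under the projection onto a
fixed set of $m\ge1$ coordinates. We write $|x|$ for the product of the
coordinates of $x$. The total variation distance between the laws of two
finite random point measures is
$d_{\mathrm{TV}}(\Xi,\Pi)=\sup_F|\P\{\Xi\in F\}-\P\{\Pi\in F\}|$, where $F$
runs over the measurable sets of point measures.

\begin{theorem}\label{thm:2}\
  \begin{enumerate}[(i)]
  \item Let $\Pi_n$ be a Poisson point measure on $[0,1]^{d_n}$ with
    intensity $n(n-1)|x|\dd x$. If $(c_n)$ is bounded, then
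    \[d_{\mathrm{TV}}(\Xi_n,\Pi_n)=\cO(n^{-\gamma}),\qquad
      \gamma=\log_2(9/8)>0.\]
  \item If $c_n\to c\in\R$, then $\Xi_n^m$ converges to a Poisson point
    measure on $[0,1]^m$ with intensity $2^{m-c}|x|\dd x$. The convergence
    holds in total variation, and hence in distribution for the vague
    topology.
  \end{enumerate}
\end{theorem}

The convergence in distribution in (ii) is \cite[Theorem~2.2]{IJ26}. We
state the stronger form because the proof produces it directly; bounds of
this kind are also accessible by Stein's method \cite{DST16}. The last
result is \cite[Theorem~2.3]{IJ26}.

\begin{theorem}\label{thm:3}
  Fix an integer $r\ge2$ and put $b_n=d_n-\e\log n+\frac12\log\log n$.
  \begin{enumerate}[(i)]
  \item If $b_n\to-\infty$ and $d_n\ge2$, then
    $\E K_{n,d_n}^{(r)}\to\infty$.
  \item If $b_n\to b\in\R$, then
    \[\E K_{n,d_n}^{(r)}\to
      \frac{\e^{1/2-b}}{\sqrt{2\pi}}\cdot\frac{\Gamma(r+1-\e)}{r!}.\]
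  \item If $b_n\to\infty$, then $\E K_{n,d_n}^{(r)}\to0$.
  \end{enumerate}
\end{theorem}

\section{Proof of Theorems \ref{thm:1} and \ref{thm:2}}

The plan is to condition on $k$ disjoint comparable pairs, show that their
points are unlikely to take part in any further comparison, and sum over
$k$. We write $d=d_n$ and ignore the null event that two coordinates
coincide.

Call an ordered pair $(i,j)$ of distinct indices an \emph{arc} if
$X_i\succeq X_j$. Let $S$ be the number of arcs, and let $M$ be the event
that no two arcs share an index. Then
\begin{equation}\label{eq:mu}
  N_n\le S,\qquad \mu:=\E S=n(n-1)2^{-d}\sim2^{-c_n}.
\end{equation}
Errors will be measured by
\[\eps=n(2/3)^d+(5/6)^d.\]
If $(c_n)$ is bounded, then $n$ is of order $2^{d/2}$, and so
\begin{equation}\label{eq:eps}
  \eps=\cO\bigl((8/9)^{d/2}\bigr)=\cO(n^{-\gamma}).
\end{equation}

For $0\le k\le n/2$, let $\P_k$ and $\E_k$ denote probability and
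expectation given that
\[(1,2),\ (3,4),\ \ldots,\ (2k-1,2k)\]
are arcs. We call these arcs \emph{planted}. The conditioning event has
probability $2^{-dk}$, and it orders the two values of each planted pair in
each coordinate separately. Thus a sample from $\P_k$ is obtained from an
unconditioned sample by replacing $X_{2i-1}$ and $X_{2i}$, $i\le k$, with
their coordinatewise maximum and minimum. In particular, under $\P_k$ the
points $X_1,X_3,\ldots,X_{2k-1}$ are i.i.d.\ with density $2^d|x|$, and they
are independent of $X_{2k+1},\ldots,X_n$, which remain i.i.d.\ uniform.

Let $R_k$ be the number of arcs, other than the planted ones, that have an
index in $\{1,\ldots,2k\}$. The next two lemmas hold for all $n\ge2$ and
$d\ge1$.

\begin{lemma}\label{le:1}
  For $0\le k\le n/2$, we have $\E_kR_k\le4k^2\eps$.
\end{lemma}

\begin{proof}
  Divide the indices into blocks: the $k$ planted pairs and $n-2k$
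  singletons. An arc counted by $R_k$ goes from one block to another. This
  is impossible if, in some coordinate, all values of the first block lie
  below all values of the second. Sorting within blocks does not affect that
  event, so in each coordinate, independently, it has probability $1/3$ for
  a pair and a singleton (in either order), and $1/6$ for two pairs. There
  are at most $4kn$ possible arcs of the first kind and $4k^2$ of the
  second. Hence $\E_kR_k\le4kn(2/3)^d+4k^2(5/6)^d\le4k^2\eps$.
\end{proof}

\begin{lemma}\label{le:2}
  We have $\P(M^c)\le4\mu\eps$ and $\Var S\le\mu(1+4\eps)$.
\end{lemma}

\begin{proof}
  Sum over the $n(n-1)$ possible arcs and use symmetry to get
  \[\P(M^c)\le\mu\,\E_1R_1,\qquad
    \E S^2=\mu\,\E_1S\le\mu(1+\E_1R_1+\mu).\]
  The three terms in the last bracket account for the planted arc, the arcs
  meeting it, and the arcs within $\{3,\ldots,n\}$. Now apply
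  Lemma~\ref{le:1} with $k=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
  (i) Let $Y_1,Y_2,\ldots$ be i.i.d.\ with density $2^d|x|$. Fix a
  measurable set $F$ of point measures and put
  \[p_k=\P\{\delta_{Y_1}+\cdots+\delta_{Y_k}\in F\},\qquad q=\P\{S=0\}.\]
  The measure $\Pi_n$ consists of a Poisson number, with mean $\mu$, of such
  points. Thus $\P\{\Pi_n\in F\}=\e^{-\mu}\sum_{k\ge0}p_k\mu^k/k!$.

  Let $B_k$ be the event that there is no arc within $\{2k+1,\ldots,n\}$,
  and let
  $C_k=\{\delta_{X_1}+\delta_{X_3}+\cdots+\delta_{X_{2k-1}}\in F\}$. There
  are $(n)_{2k}/k!$ sets of $k$ disjoint ordered pairs of indices, where
  $(n)_j=n(n-1)\cdots(n-j+1)$. Splitting $M$ according to the set of arcs
  and relabelling the points gives the identity
  \begin{equation}\label{eq:exact}
    \P\bigl(\{\Xi_n\in F\}\cap M\bigr)
    =\sum_{0\le k\le n/2}\frac{(n)_{2k}2^{-dk}}{k!}\,
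    \P_k\bigl(C_k\cap B_k\cap\{R_k=0\}\bigr).
  \end{equation}
  By the description of $\P_k$, we have $\P_k(C_k\cap B_k)=p_k\P(B_k)$. A
  union bound over the possible arcs meeting $\{1,\ldots,2k\}$ gives
  $q\le\P(B_k)\le q+4kn2^{-d}$, while $\P_k\{R_k\ne0\}\le4k^2\eps$ by
  Lemma~\ref{le:1}. Therefore
  \[\bigl|\P_k\bigl(C_k\cap B_k\cap\{R_k=0\}\bigr)-qp_k\bigr|\le4k^2\eps.\]
  Also, for every $k\ge0$, including $k>n/2$,
  \[1\ge\frac{(n)_{2k}2^{-dk}}{\mu^k}\ge\frac{(n)_{2k}}{n^{2k}}
    \ge1-\frac{2k^2}n,\]
  the last step being the union bound in the birthday problem. Insert these
  two estimates into \eqref{eq:exact}. As $\mu$ is bounded, so is
  $\sum_kk^2\mu^k/k!$, and $\P(M^c)=\cO(\eps)$ by Lemma~\ref{le:2}. In view
  of \eqref{eq:eps}, we obtain, uniformly in $F$,
  \begin{equation}\label{eq:key}
    \P\{\Xi_n\in F\}
    =q\sum_{k\ge0}\frac{\mu^k}{k!}p_k+\cO\Bigl(\eps+\frac1n\Bigr)
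    =q\e^\mu\,\P\{\Pi_n\in F\}+\cO(n^{-\gamma}).
  \end{equation}
  Taking $F$ to be the set of all point measures shows that
  $q\e^\mu=1+\cO(n^{-\gamma})$. With this, \eqref{eq:key} is the claim.

  (ii) Projection does not increase total variation distance. The projection
  of $\Pi_n$ and the claimed limit both consist of a Poisson number of
  i.i.d.\ points with density $2^m|x|$. The two numbers have means $\mu$ and
  $2^{-c}$, so they can be coupled to differ with probability at most
  $|\mu-2^{-c}|\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
  In case (ii), taking total masses in Theorem~\ref{thm:2} shows that
  $N_n\to Z_c$ in distribution. By Fatou's lemma, \eqref{eq:mu},
  \eqref{eq:eps} and Lemma~\ref{le:2},
  \[\E Z_c^j\le\liminf\E N_n^j\le\limsup\E N_n^j\le\limsup\E S^j
    \le\E Z_c^j,\qquad j=1,2.\]
  Hence the mean and variance converge. The sum
  $\sum_{r\ge2}K_{n,d}^{(r)}$ is zero on $M$, and $\P(M)\to1$.

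  In case (i), $\mu\to\infty$. Since $2/3<2^{-1/2}$, we always have
  $\eps\le n2^{-d/2}+1\le\sqrt{2\mu}+1$. Chebyshev's inequality and
  Lemma~\ref{le:2} give
  \[\P\{S=0\}\le\frac{5+4\sqrt{2\mu}}{\mu}.\]
  Fix $\ell\ge1$ and apply this bound to $\ell$ disjoint subsamples of size
  $\lfloor n/\ell\rfloor$. In each of them the expected number of arcs is
  asymptotic to $\mu/\ell^2\to\infty$. So, with probability tending to one,
  each contains a non-Pareto point, and then $N_n\ge\ell$.

  In case (iii), $\E N_n\le\mu\to0$ by \eqref{eq:mu}.
\end{proof}

\begin{remark}
  It is suggested after Lemma~3.2 in \cite{IJ26} that the Poisson limit
  could also be obtained from the higher moments of $N_n$. This would
  require a truncation, since the fourth moment diverges when
  $c_n\to c\in\R$. Indeed, let $W$ be the coordinatewise minimum of
  $X_1,\ldots,X_4$, so that $\E|W|=5^{-d}$ and $\E|W|^2=15^{-d}$. All four
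  points are non-Pareto if $W\succeq X_j$ for some $j\ge5$. By Bonferroni's
  inequality,
  \[\E N_n^4\ge(n)_4\biggl((n-4)5^{-d}-\binom{n-4}2 15^{-d}\biggr)
    \sim5^{-c}n^{\log_2(32/25)}\to\infty.\]
  Such configurations lie outside $M$ and do not enter \eqref{eq:exact}.
\end{remark}

\section{Proof of Theorem \ref{thm:3}}

Put $L=\log n$ and $s=d_n-1$. We start from the integral representation used
in \cite{IJ26}. Given $X_1$, the number of other points it dominates is
binomial with parameters $n-1$ and $|X_1|$. As $-\log|X_1|$ is a sum of
$s+1$ independent standard exponential variables, $|X_1|$ has density
$(-\log v)^s/s!$ on $(0,1)$. For $n>r$, the substitution $v=x/n$ gives
\begin{equation}\label{eq:int}
  \E K_{n,d_n}^{(r)}=\frac1{n^r}\binom{n-1}r\,\frac{L^s}{s!}
  \int_0^nx^r\Bigl(1-\frac xn\Bigr)^{n-1-r}
  \Bigl(1-\frac{\log x}L\Bigr)^s\dd x.
\end{equation}
The first lemma treats the integral in all three regimes at once; compare
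the asymptotics of $\E K_{n,d_n}$ in \cite{H04}. The second is the Stirling
computation of \cite[Lemma~4.1 and Remark~4.2]{IJ26}, whose proof we
include.

\begin{lemma}\label{le:3}
  If $s/L\to a\in[0,r+1)$, then
  \[\E K_{n,d_n}^{(r)}\sim\frac{\Gamma(r+1-a)}{r!}\cdot\frac{L^s}{s!}.\]
\end{lemma}

\begin{proof}
  The integrand in \eqref{eq:int}, extended by zero to $x\ge n$, converges
  pointwise to $x^{r-a}\e^{-x}$. Fix $a'\in(a,r+1)$. By $1+u\le\e^u$, for
  large $n$ it is at most $x^{r-a'}$ on $(0,1]$ and at most $x^r\e^{-x/2}$
  on $(1,\infty)$. Dominated convergence applies.
\end{proof}

\begin{lemma}\label{le:4}
  In cases (i), (ii) and (iii) of Theorem~\ref{thm:3}, $L^s/s!$ tends to
  $\infty$, $\e^{1/2-b}/\sqrt{2\pi}$ and $0$, respectively.
\end{lemma}

\begin{proof}
  Let $t=s-\e L=b_n-1-\frac12\log L$. If $s\to\infty$, Stirling's formula
  reads
  \begin{equation}\label{eq:st}
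    \frac{L^s}{s!}\sim\frac{(1-t/s)^s}{\sqrt{2\pi s}}.
  \end{equation}
  In case (iii), $s\ge L$ eventually and $(1-t/s)^s\le\e^{-t}$, so this is
  $\cO(\e^{-b_n})\to0$. Whenever $b_n=\cO(\log L)$, we have $s\sim\e L$ and
  $t^2/s\to0$, and \eqref{eq:st} becomes
  \begin{equation}\label{eq:st2}
    \frac{L^s}{s!}\sim\frac{\e^{-t}}{\sqrt{2\pi\e L}}
    =\frac{\e^{1/2-b_n}}{\sqrt{2\pi}}.
  \end{equation}
  This settles (ii). In case (i), let
  $s'=\max\{s,\lfloor\e L-\log L\rfloor\}$. The value of $b_n$ corresponding
  to $s'$ is $\cO(\log L)$ and tends to $-\infty$, so $L^{s'}/s'!\to\infty$
  by \eqref{eq:st2}. The sequence $j\mapsto L^j/j!$ is unimodal and
  $1\le s\le s'$. Hence $L^s/s!\ge\min\{L,L^{s'}/s'!\}\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
  It is enough to prove the claims along subsequences on which $s/L$ has a
  limit $a\in[0,\infty]$. If $a<3$, then $a<r+1$, and Lemmas~\ref{le:3}
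  and~\ref{le:4} give the result. If $a\ge3$, we are in case (iii), because
  $3>\e$. Since also $3>2/\log2$, \eqref{eq:mu} yields
  $\E K_{n,d_n}^{(r)}\le\mu\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGG89}
R.~Arratia, L.~Goldstein, and L.~Gordon, \emph{Two moments suffice for
Poisson approximations: the Chen--Stein method}, Ann. Probab. \textbf{17}
(1989), 9--25.

\bibitem{BCHL98}
Z.-D. Bai, C.-C. Chao, H.-K. Hwang, and W.-Q. Liang, \emph{On the variance
of the number of maxima in random vectors and its applications}, Ann. Appl.
Probab. \textbf{8} (1998), 886--895.

\bibitem{BDHT05}
Z.-D. Bai, L.~Devroye, H.-K. Hwang, and T.-H. Tsai, \emph{Maxima in
hypercubes}, Random Structures Algorithms \textbf{27} (2005), 290--309.

\bibitem{BS66}
O.~Barndorff-Nielsen and M.~Sobel, \emph{On the distribution of the number
of admissible points in a vector random sample}, Teor. Verojatnost. i
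Primenen. \textbf{11} (1966), 283--305.

\bibitem{BIJM26}
C.~Bhattacharjee, A.~Ilienko, B.~Jin, and I.~Molchanov, \emph{From Gaussian
to stable and back: Non-Pareto points in growing dimension},
arXiv:2611.01096 (2026).

\bibitem{BB95}
B.~Bollob\'as and G.~Brightwell, \emph{Random high-dimensional orders},
Adv. in Appl. Probab. \textbf{27} (1995), 161--184.

\bibitem{DST16}
L.~Decreusefond, M.~Schulte, and C.~Th\"ale, \emph{Functional Poisson
approximation in Kantorovich--Rubinstein distance with applications to
$U$-statistics and stochastic geometry}, Ann. Probab. \textbf{44} (2016),
2147--2197.

\bibitem{H04}
H.-K. Hwang, \emph{Phase changes in random recursive structures and
algorithms}, Probability, finance and insurance, World Sci. Publ., River
Edge, NJ, 2004, pp.~82--97.

\bibitem{IJ26}
A.~Ilienko and B.~Jin, \emph{Pareto points in growing dimensions},
arXiv:2603.18698 (2026).

\bibitem{JZ23}
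R.~Jacobovic and O.~Zuk, \emph{A phase transition for the probability of
being a maximum among random vectors with general iid coordinates},
Statist. Probab. Lett. \textbf{199} (2023), Paper No. 109847.

\bibitem{SB78}
B.~Silverman and T.~Brown, \emph{Short distances, flat triangles and Poisson
limits}, J. Appl. Probab. \textbf{15} (1978), 815--825.

\bibitem{SW18}
D.~Stark and N.~Wormald, \emph{The probability of non-existence of a
subgraph in a moderately sparse random graph}, Combin. Probab. Comput.
\textbf{27} (2018), 672--715.

\bibitem{W96}
N.~C. Wormald, \emph{The perturbation method and triangle-free random
graphs}, Random Structures Algorithms \textbf{9} (1996), 253--270.

\end{thebibliography}

\end{document}
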